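# An Exponential Gap Between Distributed Algorithms and Factorized Mechanisms in Differentially Private Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** When agents use independent noise and all messages are observed, the likelihood of the messages factors into one term per agent. This factorization underlies both the privacy analysis of distributed optimization algorithms and the standard lower bounds on their error. We show that it can underestimate the necessary privacy budget exponentially. For each $\eta\in(0,1)$, all large $d$, and suitable network sizes $n$ of order $\ln d$ or larger, we construct a least-squares problem on a non-explicit polytope in which each agent holds $d$ private bits. A mechanism with a factorized likelihood reduces the optimality gap from $1$ to $\eta$ with a budget that depends only on $\eta$. Every distributed algorithm with budget at most $d^{1-\eta}$ leaves an expected gap of at least $1-\eta$ on some instance, even after infinitely many iterations. We also determine the worst case over all tasks with finite inputs. If $u=n\min\{\epsilon,\epsilon^2\}$ exceeds a constant multiple of $\ln n$, the budget needed to simulate every $\epsilon$-private factorized mechanism on $n\ge2$ agents is $e^{\Theta(u)}$. The same construction shows that the partition bound of communication complexity is not polynomially tight for relations or for partial Boolean functions.

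**Keywords:** Distributed optimization; Differential privacy; Lower bounds.

## 1 Introduction

A network of $n$ agents is to solve

$$\min_{x\in\mathcal X}\ f(x)=\frac1n\sum_{i=1}^n f_i(x), \tag{1}$$

where the domain $\mathcal X\subseteq\mathbb R^r$ is public and $f_i$ is determined by a parameter $\theta_i$ known only to agent $i$. An eavesdropper records every message. The record must be $\epsilon$-differentially private with respect to each $\theta_i$.

Many algorithms meet such a requirement by perturbing their messages [1–4]. Xuan and Wang [1] give a gradient-tracking method whose budget stays finite over an infinite horizon, for arbitrary changes of one objective with bounded gradient. Their privacy proof fixes the observed messages and notes that changing $f_i$ then affects only the states of agent $i$. The underlying fact is that the law of the observation $z$ has the form

$$P_\theta(dz)=\prod_{i=1}^n g_i(z,\theta_i)\,\nu(dz). \tag{2}$$

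Privacy means that each factor varies by at most $e^\epsilon$ as a function of $\theta_i$.

To know how much accuracy further algorithm design can gain, one needs lower bounds that allow unlimited interaction. The standard ones also rest on (2) [5–7]. They discard the order in which messages were produced and keep the product form. When every agent has two possible inputs, nothing is lost by doing so [8].

This paper asks whether (2) captures the privacy–accuracy trade-off in general. It does not, even for convex quadratic objectives. A solution may be obtainable from a factorized observation that contains a constant number of noisy bits per agent, while every distributed search for it discloses almost as many bits as the agents hold.

There are three contributions.

1. We construct a constrained least-squares problem for which factorized mechanisms need a constant budget, whereas distributed algorithms need a budget between $d^{1-\eta}$ and $d$ (Theorem 1). When each equation is held by several agents, the gap appears at any fixed $\epsilon\le1$ as an exponential gap in the number of agents (Corollary 1).
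2. We show that the worst-case budget for simulating a factorized mechanism is $\exp(\Theta(n\min\{\epsilon,\epsilon^2\}))$, provided $n\min\{\epsilon,\epsilon^2\}$ exceeds a constant multiple of $\ln n$ (Theorem 2). The upper bound uses one round. The lower bound allows infinitely many and holds already for two agents.
3. We separate the partition bound of Jain and Klauck [9] exponentially from randomized communication complexity, for a total relation and for a partial Boolean function (Corollary 2).

Observations of the form (2) are the pseudotranscripts of [10], where they are used to characterize the partition bound. Polynomial gaps between that bound and communication are known [11, 12], and a public-coin variant is quadratically tight [13]. A relaxed variant, in which probabilities need not sum to exactly one, can be exponentially loose [14]. We know of no earlier superpolynomial gap under exact normalization. The exponential separation in [15] concerns a different pair of models, sequential and full interaction. Our lower bounds apply to full interaction.

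The construction borrows from quantum query complexity. The task of finding a codeword that agrees with random tables, and its hardness for list-recoverable codes, come from Yamakawa and Zhandry [16]. A two-party version appears in [17]. Weighting codewords by the square of a low-degree polynomial comes from decoded quantum interferometry [18]. Stopping a protocol when a posterior first crosses a threshold follows the separation of separable from local measurements in [19]. Here the squared weights are used to build an exactly normalized private mechanism, and hardness is proved under a bound on information, with no bound on the number of messages.

Sec. 2 sets up the model. Sec. 3 constructs the mechanism and proves the gap for least squares. Sec. 4 determines how the gap depends on $n$ and $\epsilon$. Three longer proofs are in the appendices.

## 2 Preliminaries and problem formulation

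### 2.1 Notations

We write $[n]=\{1,\dots,n\}$ and let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$. A vector $x\in\mathbb R^{kd}$ is split into blocks $x_1,\dots,x_k\in\mathbb R^d$. Its support is the set of its nonzero coordinates in $[k]\times[d]$. Relative entropy $\mathrm{KL}$ and mutual information are measured in nats. We use Hoeffding's inequality in the following form: a sum of $N$ independent variables in $[-1,1]$ exceeds its mean by $a>0$ with probability at most $e^{-a^2/(2N)}$.

### 2.2 Distributed algorithms and factorized mechanisms

Each $\theta_i$ lies in a finite set $\Theta_i$. Two inputs $\theta,\theta'$ are *adjacent* if they differ at one agent.

**Definition 1.** A *distributed algorithm* runs in steps $t=1,2,\dots$. At each step, one agent, selected by the earlier messages, sends a message in a standard Borel space. The law of this message depends only on the earlier messages and the sender's parameter. The whole sequence of messages is the observation $\tau$. The output is drawn from a law that depends only on $\tau$ and $\theta_1$. The algorithm is *$\epsilon$-private* if

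$$\mathbb P_\theta(\tau\in Y)\le e^\epsilon\,\mathbb P_{\theta'}(\tau\in Y)$$

for all adjacent $\theta,\theta'$ and all measurable $Y$.

Simultaneous messages can be sent one after another, and public randomness can be sent as a message. The output may be the internal estimate of agent 1. Thus the definition includes the method of [1], with any graph, weights, stepsizes and noise schedule. It excludes secret shared randomness and privacy that holds only against computationally bounded observers. The algorithms we construct run on any connected graph by relaying messages.

**Definition 2.** An *$\epsilon$-private factorized mechanism* is a family of probability laws $(P_\theta)$ of the form (2), defined for every $\theta\in\prod_i\Theta_i$, such that $0\le g_i(z,a)\le e^\epsilon g_i(z,a')$ for all $i,z,a,a'$. Its output is a function of $z$.

Independent runs of factorized mechanisms form a factorized mechanism, and their budgets add.

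**Proposition 1.** *Run a distributed algorithm on independent uniform parameters, and let $I$ be the mutual information between $\theta$ and $\tau$.*

1. *For every $t\in\{0,1,\dots,\infty\}$, the parameters are independent given the first $t$ messages. At each step, only the sender's posterior can change.*
2. *If the algorithm is $\epsilon$-private, then $\tau$ is an $\epsilon$-private factorized mechanism and $I\le n\epsilon$.*

*Proof.* Given the past, the next message has a density with respect to the sum of the sender's finitely many possible laws. This density depends on $\theta$ only through the sender's parameter. Bayes' rule and induction prove 1) for finite $t$. Martingale convergence gives $t=\infty$.

Let $\pi_i$ be the final posterior of $\theta_i$, and let $\nu$ be the law of $\tau$. Bayes' rule gives (2) with $g_i=|\Theta_i|\pi_i$. Averaging the privacy inequality over the other agents gives $\pi_i(a)\le e^\epsilon\pi_i(a')$ almost surely. Hence $g_i\le e^\epsilon$, and $I=\sum_i\mathbb E\ln g_i(\tau,\theta_i)\le n\epsilon$. ∎

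A factorized mechanism keeps the conditional independence in 1). It need not arise from changing one posterior at a time. Our lower bounds exploit this difference.

### 2.3 Distributed least squares

We study (1) with $r=nd$ and

$$f_i(x)=\big(\langle\theta_i,x_i\rangle-1\big)^2,\qquad\theta_i\in\{-1,1\}^d. \tag{3}$$

Each agent holds one linear equation with a private feature vector, and the domain $\mathcal X$ couples the blocks. The *error* of an output $\hat x\in\mathcal X$ on input $\theta$ is $\mathbb Ef(\hat x)-\min_{\mathcal X}f$.

## 3 A factorized mechanism that distributed algorithms cannot match

The construction has $k$ blocks of length $d$. It uses a number $\beta\in(0,1)$ and a positive integer $s$ dividing $k$. Throughout,

$$\alpha=\frac{80}{\beta s},\qquad v=\frac1{2\sqrt s},\qquad\ell=\frac{2k}s+2,\qquad L=\lfloor d^{1-\beta}\rfloor. \tag{4}$$

Let $V=\{\pm e_1,\dots,\pm e_d\}^k$. For $c\in V$ and $\theta\in\{-1,1\}^{kd}$, put

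$$y_i(c)=\langle\theta_i,c_i\rangle\in\{-1,1\},\qquad G(c)=\frac1k\sum_{i=1}^ky_i(c).$$

We call $G(c)$ the *gain* of $c$. The mechanism will reach mean gain $v$, of order $s^{-1/2}$. Algorithms that disclose little will be limited to order $\alpha$, that is, order $s^{-1}$.

**Lemma 1.** *Suppose $\alpha<1/2$ and $d^{\alpha\beta}\ge2^{20}$. There are a set $\mathcal C\subseteq V$ with $|\mathcal C|\le d^k$ and a probability vector $(w_c)_{c\in\mathcal C}$ with the following properties.*

*(a) For all $\psi_1,\dots,\psi_k\in\mathbb R^d$ and every multilinear polynomial $Q$ of degree at most $\ell$,*

$$\sum_{c\in\mathcal C}w_c\,Q\big(\langle\psi_1,c_1\rangle,\dots,\langle\psi_k,c_k\rangle\big)=Q(0).$$

*(b) For every $F\subseteq\mathcal C$ with $|F|\le L$, the supports of the points of $F$ cover at least $(1-\alpha)k|F|$ coordinates.*

*Proof.* See Appendix A. ∎

Fix such $\mathcal C$ and $w$. Split $[k]$ into consecutive groups $\Gamma$ of size $s$. For $b\in\{-1,1\}^k$, define

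$$S_\Gamma(b)=\frac1{\sqrt s}\sum_{i\in\Gamma}b_i,\qquad h(b)=\prod_\Gamma\frac{(1+S_\Gamma(b))^2}{2}.$$

The multilinear extension of $h$ is $H(y)=\sum_bh(b)\prod_i\frac{1+b_iy_i}2$. It is nonnegative on $[-1,1]^k$, has degree at most $2k/s$, and satisfies $H(0)=1$.

**Mechanism 1.** Agent $i\in[k]$ holds $\theta_i$. The observation is a pair $(c,b)\in\mathcal C\times\{-1,1\}^k$ with probability

$$P_\theta(c,b)=w_c\,h(b)\prod_{i=1}^k\frac{2+b_i\langle\theta_i,c_i\rangle}{4}. \tag{5}$$

The factor of agent $i$ is the likelihood of one noisy report on one of its bits.

### 3.1 Accuracy analysis

**Lemma 2.** *Mechanism 1 is a $(\ln3)$-private factorized mechanism. For every $\theta$, the point $c$ has probability $w_cH(y(c)/2)$, and $\mathbb Ey_i(c)=v$ for each $i$. The average of $y_i(c)$ over a union of groups containing $k'$ indices has variance at most $2/k'$.*

*Proof.* Summing (5) over $b$ gives $w_cH(y(c)/2)$. By Lemma 1(a), these numbers sum to $H(0)=1$ for every $\theta$. Each agent's factor equals $1/4$ or $3/4$, which gives the budget.

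On $\{-1,1\}^k$, the functions $y_iH(y/2)$ and $y_iy_jH(y/2)$ agree with multilinear polynomials of degree at most $\ell$. The constant term of such a polynomial is its mean over the cube. By Lemma 1(a), the first two moments of $y(c)$ are therefore those of the following density with respect to the uniform law:

$$H(y/2)=\prod_\Gamma\Big(1+\tfrac12S_\Gamma(y)+\tfrac18\big(S_\Gamma(y)^2-1\big)\Big).$$

Under this density the groups are independent, and $y_i$ has mean $1/(2\sqrt s)$. Under the uniform law, $S_\Gamma$ has second moment $1$, third moment $0$ and fourth moment at most $3$. Its second moment under the density is thus at most $5/4<2$. The variance of the average is at most $(k'/s)(2s)/k'^2=2/k'$. ∎

For smaller budgets, we assign $a$ agents to each block $i$, with parameters $\theta_{i1},\dots,\theta_{ia}\in\{-1,1\}^d$. An input is *consistent* if, in every block $i$, these parameters have a common value $\theta_i$.

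**Lemma 3.** *Let $0<\epsilon\le1$ and let $a\ge15/\epsilon^2$ be odd. There is an $\epsilon$-private factorized mechanism on $ka$ agents, defined on all inputs, that outputs a point $c\in\mathcal C$. On consistent inputs, $c$ has the same law as in Mechanism 1.*

*Proof.* Consider the majority of $a$ independent signs of mean $\rho$. At $\rho=\tanh(\epsilon/2)\ge0.46\epsilon$, the majority is negative with probability at most $e^{-a\rho^2/2}<1/4$. By continuity, some $\rho\le\tanh(\epsilon/2)$ gives the majority mean exactly $1/2$. For $b\in\{-1,1\}^{k\times a}$ with rows $b_i$, put

$$P_\theta(c,b)=w_c\,h(\operatorname{maj}b_1,\dots,\operatorname{maj}b_k)\prod_{i,j}\frac{1+\rho\,b_{ij}\langle\theta_{ij},c_i\rangle}2.$$

Each factor varies by a ratio of at most $(1+\rho)/(1-\rho)\le e^\epsilon$.

Summing over $b$ gives $w_cH(\mu_1(c_1),\dots,\mu_k(c_k))$, where $\mu_i(c_i)$ is the mean majority of independent signs with means $\rho\langle\theta_{ij},c_i\rangle$. Since $\mu_i(-c_i)=-\mu_i(c_i)$, we have $\mu_i(c_i)=\langle\psi_i,c_i\rangle$ for some $\psi_i\in\mathbb R^d$. Lemma 1(a) shows that the total mass is one. On consistent inputs, $\psi_i=\theta_i/2$. ∎

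### 3.2 Differential-privacy analysis of distributed algorithms

An algorithm learns about a point $c$ one agent at a time. So there is a moment at which it has examined a small part of $c$ and the rest is still nearly unbiased. Such a point is exponentially unlikely to have high gain. By Lemma 1(b), examining many points requires disclosing many coordinates.

**Lemma 4.** *Suppose $\alpha k\ge1$. Let $k$ agents hold the blocks of a uniform $\theta\in\{-1,1\}^{kd}$. If a distributed algorithm outputs $\hat c\in\mathcal C$, and $I$ is the mutual information between $\theta$ and $\tau$, then*

$$\mathbb P\big(G(\hat c)>5\alpha\big)\le\frac{2I}{\alpha^3kL}+(L+1)e^{-\alpha^2k/2}. \tag{6}$$

*Proof.* See Appendix B. ∎

**Theorem 1.** *For every $\eta\in(0,1)$ there are integers $s$ and $K$ with the following property. Let $d\ge K$, and let $n\ge K\ln d$ be a multiple of $s$. There is a polytope $\mathcal X\subset\mathbb R^{nd}$ containing $0$ such that problem (3) has $f(0)=1$ and $\min_{\mathcal X}f=0$ for every $\theta$, and:*

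1. *For every $\epsilon>0$, some $\epsilon$-private factorized mechanism has error at most $9s/\epsilon$ on every input.*
2. *Every distributed algorithm with budget at most $d^{1-\eta}$ has error at least $1-\eta$ on average over uniform inputs.*
3. *Some distributed algorithm with budget $d$ has error at most $\eta$ on every input.*

*Proof.* Take $k=n$, $\beta=\eta/2$ and $s=\lceil(4480/\eta^2)^2\rceil$. Then

$$\frac\alpha v=\frac{320}{\eta\sqrt s}\le\frac\eta{14}.$$

For large $K$, Lemmas 1 and 4 apply. Let $\mathcal X=v^{-1}\operatorname{conv}\mathcal C$. Lemma 1(a) gives $\sum_cw_cc=0$, so $0\in\mathcal X$. Let $x^*(\theta)=v^{-1}\mathbb E_\theta c\in\mathcal X$, with $c$ drawn from Mechanism 1. By Lemma 2, $\langle\theta_i,x_i^*(\theta)\rangle=1$ for every $i$. Hence the minimum is zero.

1\) If $\epsilon<\ln3$, output $0$. Otherwise run Mechanism 1 independently $m=\lfloor\epsilon/\ln3\rfloor$ times, and output $\hat x=(mv)^{-1}\sum_{j=1}^mc^{(j)}$. Each $\langle\theta_i,\hat x_i\rangle$ has mean $1$ and variance at most $1/(mv^2)=4s/m$. Since $m\ge\epsilon/(2\ln3)$, the error is at most $9s/\epsilon$.

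2\) Using a fixed triangulation, write $v\hat x$ as a convex combination of points of $\mathcal C$. Draw $\hat c$ with these weights. This is again a distributed algorithm, and $I\le nd^{1-\eta}$ by Proposition 1. The first term in (6) is at most $4d^{-\eta/2}/\alpha^3$, and the second is at most $2de^{-\alpha^2n/2}$. Both are at most $\alpha$ for large $K$. Since $G\le1$, we obtain $\mathbb EG(\hat c)\le7\alpha$. The inequality $(z-1)^2\ge1-2z$ now gives

$$\mathbb Ef(\hat x)\ge1-\frac2v\,\mathbb EG(\hat c)\ge1-\frac{14\alpha}v\ge1-\eta.$$

3\) Let $\gamma=(2/e)^d$. Each agent announces a uniform sign vector with probability $\gamma$, and its true parameter otherwise. Every message has probability at least $\gamma2^{-d}=e^{-d}$, so the budget is at most $d$. Output $x^*$ for the announced parameters. A truthful agent has loss zero, and any agent has loss at most $(1+1/v)^2\le9s$. The error is at most $9s\gamma\le\eta$ for large $K$. ∎

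**Remark 1.** With $d=\lfloor e^{n/K}\rfloor$, part 2) excludes budgets exponential in $n$. Its proof uses only $I\le nd^{1-\eta}$, so it applies to any privacy notion that implies this bound.

**Remark 2.** Adding $\lambda\|x\|^2$ to each $f_i$ gives a ridge regression problem. It satisfies the strong convexity, smoothness and bounded-gradient assumptions of [1]. Objective values on $\mathcal X$ change by at most $4\lambda sn$, so the gap persists for small $\lambda>0$. The resulting problem is ill-conditioned, and the gap concerns objective values rather than distance to the minimizer.

**Corollary 1.** *Fix $\eta\in(0,1)$ and $0<\epsilon\le1$. Take the problem of Theorem 1 with $k$ equations, and let each equation be held by $a$ agents, where $a$ is odd.*

1. *If $a\ge15\lceil4s/\eta\rceil^2/\epsilon^2$, some $\epsilon$-private factorized mechanism has error at most $\eta$ on every consistent input.*
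2. *If $a\le d^{1-\eta}/\epsilon$, every $\epsilon$-private distributed algorithm has error at least $1-\eta$ on some consistent input.*

*Proof.* For 1), average $m=\lceil4s/\eta\rceil$ runs of the mechanism of Lemma 3, each with budget $\epsilon/m$, as in Theorem 1. For 2), merge the $a$ holders of each equation into one agent. On consistent inputs this gives an algorithm with budget $a\epsilon$, and Theorem 1 applies. ∎

For fixed $\eta<1/2$ and $k=\Theta(\ln d)$, factorized mechanisms therefore reach error $\eta$ with $O(\epsilon^{-2}\ln d)$ agents. Distributed algorithms need more than $d^{1-\eta}/\epsilon$ agents.

## 4 Influence of the network size and the budget on the gap

### 4.1 Analysis for two agents

Lemma 4 uses the fact that one message concerns only one coordinate of each point $c$. We now let an agent hold many blocks and send arbitrary functions of them.

Let $2s$ divide $k$. Agent A holds the first $k/2$ blocks and produces the output. Agent B holds the remaining blocks. A point $c$ is *good for A* if the average of $y_i(c)$ over A's blocks exceeds $5\alpha$, and likewise for B. It is *good* if it is good for both.

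**Lemma 5.** *Let $p=e^{-\alpha^2k/4}$ and suppose $L\ge p^{-2}$. Let $\theta$ be uniform. If a distributed algorithm for A and B outputs a list of at most $q$ points of $\mathcal C$, and $I$ is the mutual information between $\theta$ and $\tau$, then*

$$\mathbb P(\text{the list contains a good point})\le9pI+4pq.$$

*Proof.* See Appendix C. ∎

For the rest of this section, fix

$$\beta=\tfrac12,\qquad s=3200^2,\qquad d=\lceil p^{-2}\rceil^2. \tag{7}$$

Then $\alpha$ is an absolute constant, $v=10\alpha$, and Lemmas 1 and 5 apply for large $k$. By Lemma 2 and Chebyshev's inequality, Mechanism 1 satisfies

$$P_\theta(c\text{ is good})\ge1-\frac8{25\alpha^2k}\ge0.9 \tag{8}$$

for every $\theta$ and all large $k$.

### 4.2 Results for a general network size

An algorithm *simulates* a mechanism $(P_\theta)$ if, for every $\theta$, its output law is within total variation distance $1/3$ of $P_\theta$. Let $\mathcal E(n,\epsilon)$ be the infimum of the budgets that suffice to simulate every $\epsilon$-private factorized mechanism on $n$ agents, over all finite parameter sets.

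**Theorem 2.** *There are absolute constants $\kappa_1,\kappa_2,K>0$ such that, whenever $n\ge2$ and $u=n\min\{\epsilon,\epsilon^2\}\ge K\ln n$,*

$$e^{\kappa_1u}\le\mathcal E(n,\epsilon)\le e^{\kappa_2u}.$$

*The upper bound is attained with public randomness and one simultaneous message per agent.*

*Proof. Lower bound.* Use the parameters (7), and let $k$ be the largest multiple of $2s$ not exceeding $u/34$. For large $K$, we have $k\ge u/68$ and (8) holds. We distribute the blocks as follows.

- If $\epsilon\ge2$, give each agent at most $\lfloor\epsilon/\ln3\rfloor$ blocks, all from the same half. This is possible because $2\lfloor n/2\rfloor\lfloor\epsilon/\ln3\rfloor\ge u/4\ge k$. Multiplying each agent's factors in (5) gives an $\epsilon$-private factorized mechanism.
- If $\epsilon<2$, apply Lemma 3 with budget $\epsilon'=\min\{\epsilon,1\}$ and the least admissible $a$. Then $a\le17/\epsilon'^2$, so $ka\le n$.

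Unused agents receive a one-point parameter set.

Suppose an algorithm with budget $E$ simulates this mechanism. Run it on the input generated by a uniform $\theta\in\{-1,1\}^{kd}$, taken consistent in the second case. Merge the agents into two parties according to their halves, and call the party containing agent 1 A.

Any two inputs differ at no more than $n$ agents. Their observation laws are therefore within a factor $e^{nE}$, and $I\le nE$. By (8), the output is good with probability at least $0.9-1/3>1/2$. Lemma 5 gives

$$\tfrac12\le9pnE+4p.$$

For large $K$ we have $p\le1/16$, and hence

$$E\ge\frac{e^{\alpha^2k/4}}{36n}\ge\frac1{36}\exp\Big(\frac{\alpha^2u}{272}-\frac uK\Big).$$

This is at least $e^{\kappa_1u}$ with $\kappa_1=\alpha^2/544$ once $K$ is large.

*Upper bound.* We use rejection sampling from a reference input, a standard device in local privacy [20]. Fix an input $\theta^\circ$ and discard observations that have likelihood zero under all inputs. After rescaling the factors, we may assume $\nu=P_{\theta^\circ}$ and $g_i(z,\theta_i^\circ)=1$. Put

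$$\lambda_i(z)=\ln g_i(z,\theta_i)\in[-\epsilon,\epsilon],\qquad\Lambda=\sum_i\lambda_i=\ln\frac{dP_\theta}{d\nu}.$$

The function $\lambda_i$ is the log-likelihood ratio between $P_\theta$ and the law $P'$ obtained by replacing $\theta_i$ with $\theta_i^\circ$. Since $\mathbb E_{P'}\lambda_i\le0$,

$$\mathbb E_\theta\lambda_i\le\mathbb E_{P'}\big[\lambda_i(e^{\lambda_i}-1)\big]\le\epsilon(e^\epsilon-1).$$

Together with $\lambda_i\le\epsilon$, this gives $\mathbb E_\theta\Lambda\le2u$. The negative part satisfies $\mathbb E_\theta\Lambda^-=\int e^\Lambda\Lambda^-\,d\nu\le1$. By Markov's inequality, $P_\theta(\Lambda>T)\le0.1$ for $T=10(2u+1)$.

Draw $N=\lceil3e^T\rceil$ independent public samples $z_1,\dots,z_N$ from $\nu$. Consider first an ideal procedure that accepts $z_j$ with probability $\min\{1,e^{\Lambda(z_j)-T}\}$ and returns the first accepted sample. If none is accepted, it returns $z_1$. The measure $\min\{P_\theta,e^T\nu\}$ has mass at least $0.9$. So an accepted sample has a law within distance $0.1$ of $P_\theta$, and all samples are rejected with probability at most $e^{-2.7}<0.1$.

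In the actual algorithm, agent $i$ announces $(\lambda_i(z_j))_{j\le N}$ with independent Laplace noise of scale $1/(10nN)$ on each entry. The noisy sums replace the values $\Lambda(z_j)$. The acceptance probability is $1$-Lipschitz in $\Lambda$. If both procedures use the same uniform variables for their decisions, they therefore differ with probability at most $nN/(10nN)=0.1$.

The total distance is at most $0.3$. Each announced vector has $\ell_1$-sensitivity at most $2\epsilon N$, so the budget is at most $20\epsilon nN^2$. Since $\epsilon n\le\max\{u,n\}\le e^u$, this is at most $e^{\kappa_2u}$. ∎

### 4.3 Consequences for the partition bound

Consider a two-party communication problem. Assign nonnegative weights to rectangles of inputs, each labelled with an output. Require that every input pair be covered with total weight exactly one. Require also that every pair on which the problem is defined receive weight at least $2/3$ from correct labels. The *partition bound* $\mathrm{prt}$ is the least possible sum of the weights.

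The public-coin communication complexity $R$ at error $1/3$ satisfies $R\ge\log_2\mathrm{prt}$. This bound dominates the discrepancy and rectangle bounds [9].

We use one external theorem [21]. There is a constant $C$ such that the following holds for every partial Boolean function $\varphi$ on $N$ bits, with $N$ large. Replace each bit by the inner product modulo 2 of two strings of length $\lceil C\log_2N\rceil$, one held by each party. The resulting problem has $R=\Omega((q-O(1))\log N)$, where $q$ is the randomized query complexity of $\varphi$ at error $2/5$.

**Corollary 2.** *For arbitrarily large $k$ there are:*

1. *a total relation with $\log_2\mathrm{prt}\le k$ and $R=2^{\Omega(k)}$, for which every protocol of error $1/3$ also discloses $2^{\Omega(k)}$ nats about uniform inputs;*
2. *a partial Boolean function with $\log_2\mathrm{prt}=O(k^3)$ and $R=2^{\Omega(k)}$.*

*Proof.* Use the parameters (7).

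1\) The relation asks for a good point. By (8), one exists for every $\theta$. For $c\in\mathcal C$ and $b\in\{-1,1\}^k$, give the rectangle $\{\theta:y(c)=b\}$ the label $c$ and the weight $w_cH(b/2)$. Lemma 2 and (8) show that these weights are feasible, and their sum is $2^k$. By Lemma 5, a protocol of error $1/3$ has $I=\Omega(1/p)$. A protocol that sends $B$ bits has $I\le B\ln2$.

2\) Append a table $\sigma\in\{0,1\}^{\mathcal C}$ to the input. Define $\varphi(\theta,\sigma)=o$ when $\sigma_c=o$ for all good $c$. The input has $N\le kd+d^k=2^{O(k^2)}$ bits.

Give the subcube $\{y(c)=b,\ \sigma_c=o\}$ the label $o$ and the weight $w_cH(b/2)$. Every input is covered with weight one, and every input in the domain of $\varphi$ is covered correctly with weight at least $0.9$. The weights sum to $2^{k+1}$. Each subcube fixes $k+1$ bits. After the inner-product substitution, it becomes a disjoint union of $2^{O(k\log N)}$ rectangles. Hence $\log_2\mathrm{prt}=O(k^3)$.

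For the query bound, take $\theta$ and $o$ independent and uniform. Set $\sigma_c=o$ at good points and $\sigma_c=0$ elsewhere. Run a deterministic decision tree of depth $q$, answering every query to $\sigma$ with $0$. This is a two-agent algorithm with $I\le q\ln2$, and it lists at most $q$ queried points. By Lemma 5, the list contains a good point with probability at most $11pq$. Otherwise the true run is the same for both values of $o$. The tree thus succeeds with probability at most $1/2+6pq$.

By averaging, randomized success probability $3/5$ requires $q=\Omega(1/p)$. The theorem of [21] completes the proof. ∎

## 5 Conclusions

The factorization of the message likelihood does not determine the privacy–accuracy trade-off of distributed optimization. On a constrained least-squares problem it permits a constant budget, while every distributed algorithm needs a budget nearly linear in the size of an agent's data. Over all finite tasks, and in the range of Theorem 2, the worst-case budget is $\exp(\Theta(n\min\{\epsilon,\epsilon^2\}))$. Tight lower bounds for general domains must therefore use more than the product form. Lemmas 4 and 5 do so by following the order in which agents speak.

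The polytope is obtained by a random construction and the constants are large, so the results are asymptotic. They do not assert a gap for simple domains such as Euclidean balls. Whether a comparable gap occurs on a polytope with a short description remains open.

## Appendix A. Proof of Lemma 1

Let $J=2^kd^\ell$ and $M=J^5$. We have $\ell\le4k/s=\alpha\beta k/20$ and $32\le d^{\alpha\beta/4}$. Therefore

$$M=32^kd^{5\ell}\le d^{\alpha\beta k/2}.$$

Draw $M$ independent uniform points of $V$, and let $\mathcal C$ be the set of points drawn.

**Step 1: property (b).** Fix $j\le L$ of the sample indices and expose their $kj$ support coordinates one at a time. Each repeats an earlier coordinate with conditional probability at most $j/d\le d^{-\beta}$. More than $\alpha kj$ repeats thus occur with probability at most $2^{kj}d^{-\alpha\beta kj}$. A union bound shows that (b) fails with probability at most

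$$\sum_{j\ge1}\big(M2^kd^{-\alpha\beta k}\big)^j\le\sum_{j\ge1}4^{-j}=\frac13.$$

**Step 2: property (a).** Consider the monomials $\phi(c)=\prod_{i\in S}\langle e_{j_i},c_i\rangle$, where $1\le|S|\le\ell$ and $j_i\in[d]$. There are at most $J$ of them. It suffices to find weights under which each has mean zero, because every nonconstant term of $Q$ expands into these monomials.

Under the uniform law on $V$, the monomials have mean zero, are pairwise orthogonal, and satisfy $\mathbb E\phi^2=d^{-|S|}$. Put $\gamma=1/(3J^2)$. By Hoeffding's inequality, all sample means of the functions $\phi$ and $\phi\phi'$ are within $\gamma$ of their expectations, except with probability at most

$$4J^2e^{-M\gamma^2/2}=4J^2e^{-J/18}<\tfrac12.$$

Here we used $J\ge2^{20}$. Fix a sample for which both this event and (b) hold.

Suppose the weights do not exist. Then $0$ lies outside the convex hull of the vectors $(\phi(c))_\phi$, $c\in\mathcal C$. By separation, some $\Psi=\sum_\phi a_\phi\phi$ with $\sum_\phi|a_\phi|=1$ is positive on $\mathcal C$. Since $\Psi\le1$, the sample mean of $\Psi^2$ is at most the sample mean of $\Psi$, which is at most $\gamma$. On the other hand, the sample mean of $\Psi^2$ is at least

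$$d^{-\ell}\sum_\phi a_\phi^2-\gamma\ge\frac1{J^2}-\gamma=2\gamma.$$

This contradiction proves (a). ∎

## Appendix B. Proof of Lemma 4

**Step 1: disclosed coordinates.** Let $m_{ij,t}$ be the conditional mean of the $j$th entry of $\theta_i$ given the first $t$ messages. Define

$$D_t=\Big\{(i,j):\max_{t'\le t}|m_{ij,t'}|>\alpha\Big\},\qquad D_\infty=\bigcup_tD_t.$$

The relative entropy of a law on the cube from the uniform law is at least the sum of the relative entropies of its marginals. Pinsker's inequality therefore gives $\sum_{i,j}\mathbb Em_{ij,\infty}^2\le2I$. By Doob's maximal inequality,

$$\mathbb E|D_\infty|\le2I/\alpha^2. \tag{9}$$

**Step 2: few points are examined.** Say that $c\in\mathcal C$ is *flagged* at the first time $t$ at which at least $2\alpha k$ coordinates of its support lie in $D_t$. Order the flagged points by this time, breaking ties in a fixed way.

If $L$ points are flagged, their supports cover at most $|D_\infty|+(1-2\alpha)kL$ coordinates. Lemma 1(b) then forces $|D_\infty|\ge\alpha kL$. By (9), this has probability at most $2I/(\alpha^3kL)$.

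**Step 3: flagged points rarely have high gain.** A point has one support coordinate per agent, and a step changes only one agent's posterior. When $c$ is flagged, fewer than $2\alpha k+1$ of its coordinates therefore lie in $D_t$. All its other coordinates have posterior mean at most $\alpha$ in absolute value. So the posterior mean of $G(c)$ is at most $3\alpha+1/k\le4\alpha$.

By Proposition 1, the signs $y_i(c)$ are independent under this posterior. Hence $G(c)>5\alpha$ has posterior probability at most $e^{-\alpha^2k/2}$.

The event that $c$ is the $j$th flagged point and is flagged at time $t$ is determined by the first $t$ messages. Sum over $c$, $t$ and $j\le L$. The probability that one of the first $L$ flagged points has gain above $5\alpha$ is then at most $Le^{-\alpha^2k/2}$.

**Step 4: points that are never flagged.** Condition on $\tau$, $\theta_1$ and $\hat c$. The parameters $\theta_2,\dots,\theta_k$ remain independent with their final posteriors. If $\hat c$ is never flagged, the conditional mean of $G(\hat c)$ is at most $3\alpha+1/k\le4\alpha$. Its gain thus exceeds $5\alpha$ with conditional probability at most $e^{-\alpha^2k/2}$.

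Adding the bounds from Steps 2–4 proves (6). ∎

## Appendix C. Proof of Lemma 5

**Step 1: an entropy bound.** Fix a nonempty $F\subseteq\mathcal C$ with $|F|\le L$. By Lemma 1(b), at least $(1-2\alpha)k|F|$ coordinates belong to the support of exactly one point of $F$. Some point therefore shares at most $2\alpha k$ coordinates with the others. Remove such points one at a time and reverse the order. In the resulting order, each point shares at most $2\alpha k$ coordinates with its predecessors.

Condition on the entries of $\theta$ on the supports of the predecessors. For the next point to be good for A, its at most $k/2$ fresh signs in A's half must sum to more than $5\alpha k/2-2\alpha k=\alpha k/2$. This has probability at most $p$.

Let $N_F$ be the number of points of $F$ that are good for A. Under the uniform law $U$ of A's parameter,

$$\mathbb E_Ue^{N_F}\le\big(1+(e-1)p\big)^{|F|}\le e^{2p|F|}.$$

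The variational inequality $\mathbb E_\pi N_F\le\mathrm{KL}(\pi\|U)+\ln\mathbb E_Ue^{N_F}$ gives, for every law $\pi$ of A's parameter,

$$\mathbb E_\pi N_F\le\mathrm{KL}(\pi\|U)+2p|F|. \tag{10}$$

The same holds for B.

**Step 2: flagging.** Let $\xi^A_{c,t}$ and $\xi^B_{c,t}$ be the posterior probabilities, after $t$ messages, that $c$ is good for A and for B. Both start at or below $p$. Flag $c$ at the first time $T_c$ at which one of them is at least $4p$. Only one posterior changes at each step, so the other probability is still below $4p$ at that time.

Order the flagged points by time, breaking ties in a fixed way, and keep at most the first $L$. Divide these into $F_A$ and $F_B$ according to which probability reached $4p$. The event $\{c\in F_A,\ T_c=t\}$ is determined by the first $t$ messages.

Let $I_A$ and $I_B$ be the mutual informations between $\tau$ and the two agents' parameters. Proposition 1 gives $I=I_A+I_B$. Put $Z=\mathbb EN_{F_A}$. Conditioning at the flagging times gives

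$$Z=\sum_c\mathbb E\big[\mathbf 1\{c\in F_A\}\,\xi^A_{c,T_c}\big]\ge4p\,\mathbb E|F_A|.$$

Conditioning instead on all of $\tau$ and applying (10) gives $Z\le I_A+2p\,\mathbb E|F_A|$. Hence

$$Z\le2I_A,\qquad\mathbb E|F_A|\le\frac{I_A}{2p}. \tag{11}$$

The corresponding bounds hold for B.

**Step 3: the output.** By conditional independence at time $T_c$, the expected number of good points in $F_A$ is

$$\sum_c\mathbb E\big[\mathbf 1\{c\in F_A\}\,\xi^A_{c,T_c}\,\xi^B_{c,T_c}\big]\le4pZ\le8pI_A.$$

Thus $F_A\cup F_B$ contains a good point with probability at most $8pI$. By (11), at least $L$ points are flagged with probability at most $I/(2pL)\le pI/2$.

Finally, condition on $\tau$, A's parameter and the output list. This leaves B's final posterior unchanged. A listed point that is never flagged is therefore good for B with probability at most $4p$. Such points contribute at most $4pq$ in total.

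The three contributions sum to at most $9pI+4pq$. ∎
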